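# Which Covering Problems Beat 1/ε with ε-Accurate Predictions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is ε-accurate if it is correct with probability at least ε and arbitrary otherwise. Gupta, Panigrahi, Subercaseaux, and Sun (NeurIPS 2022) used such predictions to give one $O(1/\varepsilon)$-competitive algorithm for set cover, network design, and facility location, and proved it optimal for set cover. We show that the three problems behave differently. For metric facility location with arbitrary opening costs, we give an $O(\log(1/\varepsilon))$-competitive algorithm, an exponential improvement. For Steiner tree, we prove a lower bound of $\Omega(1/\varepsilon)$, but give an $O(\log(1/\varepsilon))$-competitive algorithm when the terminals arrive in random order. This is despite the fact that random order does not help Steiner tree in the absence of predictions. Both algorithms are deterministic, do not know ε, and are optimal up to constant factors even among randomized algorithms.

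## 1 Introduction

Learning-augmented online algorithms use predictions to get around worst-case lower bounds. Gupta, Panigrahi, Subercaseaux, and Sun [10] showed that this is possible even when almost all predictions are wrong. In their model, each request comes with a suggested way of serving it, which agrees with the optimal solution with probability at least ε. For caching, with random wrong predictions, they improved a simple $O(1/\varepsilon)$ competitive ratio to $O(\log(1/\varepsilon))$. For a broad class of covering problems they obtained $2/\varepsilon$, and a lower bound for set cover shows that the class as a whole allows nothing asymptotically better. That lower bound says nothing about the metric problems in the class. We therefore ask: *which covering problems admit the same exponential improvement as caching?* We answer this question for metric facility location and Steiner tree.

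**Why one might hope for an improvement.** The set cover lower bound of [10] uses only $1/\varepsilon$ requests, so with constant probability the input ends before any correct prediction arrives. Facility location and Steiner tree have $O(\log n)$-competitive algorithms on $n$ requests [13, 16]. For them, such an argument cannot give more than $\log(1/\varepsilon)$. The question is whether long inputs, on which correct predictions keep arriving among many misleading ones, are any harder.

**Competitive ratio.** We compare the expected cost of the algorithm with the offline optimum, in the worst case over instances of all sizes. Our ratios thus depend on ε alone. We have not optimized constants.

### 1.1 Our contributions

Our first result is for *metric facility location* with non-uniform opening costs. We give a deterministic polynomial-time algorithm, **FACILITY-BOOST**, with competitive ratio $O(\log(1/\varepsilon))$, and prove a matching lower bound.

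We then turn to *Steiner tree*, where a prediction is a path from the new terminal to the root. Here long inputs are exponentially harder than short ones: every algorithm has ratio at least $1/(4\varepsilon)$, even if it is told which predictions to trust. So the algorithm of [10] is asymptotically optimal for Steiner tree, and hence for Steiner forest.

Our main technical result is that this lower bound disappears in *random order*. We give a deterministic algorithm, **TREE-BOOST**, with ratio $O(\log(1/\varepsilon))$, again with a matching lower bound. Neither assumption suffices by itself: random order alone leaves the ratio at $\Omega(\log n)$ [11], and predictions alone leave it at $\Omega(1/\varepsilon)$. We also observe that random order does not help set cover. The table lists the optimal ratios, with new results in bold.

| | Adversarial order | Random order |
|---|---|---|
| Set cover | Θ(1/ε) [10] | **Θ(1/ε)** |
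| Steiner tree | **Θ(1/ε)** | **Θ(log(1/ε))** |
| Metric facility location | **Θ(log(1/ε))** | Θ(1) [16] |

All the $O(1/\varepsilon)$ upper bounds are from [10]. As far as we know, $O(1/\varepsilon)$ was also the best previous bound for the two logarithmic entries.

**Related work.** The closest algorithmic work assumes $k$ suggestions per request, at least one of which is always good. In that setting, Anand *et al.* [3] gave $O(\log k)$-competitive fractional algorithms for covering and facility location, and Lattanzi, Panigrahi, and Svensson [15] gave online rounding algorithms for facility location (see also [1]). In our model, many requests pass with no good suggestion at all. Our facility location algorithm borrows the update rule and logarithmic potential of [3] and the cost classes of Meyerson [16]. Like the rounding in [15], it opens facilities in small balls of large weight. Multiplicative updates for online network design go back to Alon *et al.* [2].

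If a random $p$-fraction of the input is shown in advance, the optimal ratios are $\Theta(\log(1/p))$ for Steiner tree and $\Theta(\log(1/p)/\log\log(1/p))$ for facility location [4, 12]. Our lower bounds show that neither ratio carries over to ε-accurate predictions. Guarantees in terms of prediction error appear in [5, 14, 17] and are incomparable to ours. Other models of randomly reliable advice are studied in [6, 7].

### 1.2 Preliminaries

Logarithms are base 2, and we assume $\varepsilon\le 1/2$. We write $B(z,\rho)$ for the closed ball of radius ρ around $z$, and regard the center and radius as part of the ball's description. The distance to the empty set is ∞. For a function $y$ on points, $y(B)=\sum_{p\in B}y(p)$.

The input consists of $n$ requests, and we fix an optimal solution OPT for them. At time $t$ the algorithm receives a request $v_t$ and a suggestion $s_t$. The suggestion is *correct* if it is the way OPT serves $v_t$. Let $\mathcal H^{t-1}$ be the history of requests, suggestions, and actions before time $t$. The suggestions are *ε-accurate* if

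$$\Pr[s_t\text{ is correct}\mid \mathcal H^{t-1},v_t]\ge\varepsilon .$$

Incorrect suggestions may be chosen adversarially and may depend on the history. In *adversarial order*, the request sequence is fixed in advance. In *random order*, the multiset of requests is fixed in advance, and given $\mathcal H^{t-1}$, the request $v_t$ is uniform among those that have not yet arrived. Our algorithms know neither ε nor $n$.

## 2 Facility Location

We are given a finite metric space $(V,d)$ with an opening cost $f_p>0$ at each point. Clients $v_t\in V$ arrive in adversarial order. On each arrival the algorithm may open facilities, and it then pays the distance from $v_t$ to the set $F$ of open facilities. The suggestion $s_t\in V$ is correct if it is the facility serving $v_t$ in OPT.

We round the opening costs up to powers of two, losing a factor of 2, and call these values *classes*. Let $\mathrm{OPT}_f$ and $\mathrm{OPT}_d$ be the opening and connection costs of OPT.

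**Theorem 2.1.** *Given ε-accurate predictions,* **FACILITY-BOOST** *has expected cost $O(\log(1/\varepsilon))\cdot\mathrm{OPT}_f+O(1)\cdot\mathrm{OPT}_d$.*

A matching lower bound is proved in Appendix A.

### 2.1 The FACILITY-BOOST Algorithm

For intuition, suppose all opening costs are 1, and consider clients very close to an optimal facility $c$. A client that pays $r$ puts weight $r$ on its own location and on its suggestion, and multiplies all nearby weights by $1+r$. When enough weight gathers near a client, we open facilities there. The weight on client locations ensures that we spend $O(1)$ at each distance scale, so $r$ falls below ε at cost $O(\log(1/\varepsilon))$. From then on, each unit of cost brings at least $1/\varepsilon$ suggestions, so $c$ soon has weight about ε. Each further unit of cost doubles this weight.

Formally, each class φ has *weights* $y_\varphi(p)$, *settled weights* $w_\varphi(p)\le y_\varphi(p)$, and a set $Z_\varphi$ of *anchors*. Initially all weights are zero and there are no anchors. To *anchor* a point $z$ in class φ, we add it to $Z_\varphi$ and open a point nearest to $z$ among those of cost at most φ. A ball $B(z,\rho)$ is *remote* in class φ if $d(z,Z_\varphi)>2\rho$.

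> **Algorithm 1: FACILITY-BOOST** (client $v$, suggestion $s$)
>
> While $r:=d(v,F)>0$, let $B:=B(v,r/16)$, let φ be the least opening cost in $B$, and perform the first step below that applies.
>
> - **Greedy step**, if $r>\varphi$. Open a point nearest to $v$ among those of cost at most φ.
> - **Settling step**, if $y_\varphi(B)\ge2$. Set $w_\varphi\leftarrow y_\varphi$ on $B$ and anchor $v$. Then, while some remote ball has settled weight greater than 1, choose one of least radius and anchor its center. (All of this is in class φ.)
> - **Boosting step**, otherwise. Let $\eta:=r/\varphi\le 1$. Multiply $y_\varphi$ by $1+\eta$ on $B$. Add η to $y_\varphi(v)$ and add η to $y_\varphi(s)$. Exit the loop.
>
> Connect $v$ to the nearest open facility.

After a greedy or settling step, no point of cost at most φ is closer to $v$ than $F$ is. Hence φ strictly increases from one iteration to the next, and the loop terminates. A client pays connection cost $r$ if its loop ends with a boosting step, and zero otherwise.

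### 2.2 Competitive Ratio of the FACILITY-BOOST Algorithm

Throughout, $c$ denotes the facility serving the current client $v$ in OPT. Let $S$ be the sum of $r$ over all boosting steps, which is the algorithm's total connection cost.

**Lemma 2.2 (Greedy Steps).** *The greedy steps cost at most $2\,\mathrm{OPT}_f+32\,\mathrm{OPT}_d$.*

*Proof.* The steps of one client have distinct classes, so those with $\varphi\le16\,d(v,c)$ cost at most $32\,d(v,c)$ in total. Any other greedy step has $d(v,c)<\varphi/16<r/16$. Then $c\in B$, and so $\varphi\le f_c$. It suffices to show that each pair $(c,\varphi)$ has at most one such step.

Suppose client $u$ performs one, and later client $v$ performs another with $r=d(v,F)$. Then $d(u,v)<\varphi/8$. Some point of cost φ lies within $r/16$ of $v$, so the facility opened for $u$ lies within $d(u,v)+r/16$ of $u$. Therefore $r\le2d(u,v)+r/16<\varphi/4+r/16$, contradicting $r>\varphi$. □

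**Lemma 2.3 (Settling Steps).** *The settling steps cost at most $12S$.*

*Proof.* Between steps, every remote ball has settled weight at most 1, because only settling steps change settled weights and they end by enforcing this.

Consider a settling step, and let $R=r/16$. Each anchor $z\in Z_\varphi$ has an open facility within distance $d(z,v)+R$. Thus $16R\le2d(z,v)+R$, which gives $d(z,v)>6R$. So $B(v,3R)$ is remote before the step and has settled weight at most 1. Let $Q$ be the increase in settled weight during the step. Since $y_\varphi(B)\ge2$, we have $Q\ge1$.

Any ball $B(z,\rho)$ chosen in the inner loop was also remote before the step. Its settled weight must therefore have increased, so it meets $B$. Since $v$ is now an anchor, $2\rho<d(z,v)\le\rho+R$. Hence $\rho<R$ and $B(z,\rho)\subseteq B(v,3R)$.

The collection of eligible balls only shrinks during the inner loop, so the chosen radii are nondecreasing. If $B(z',\rho')$ is chosen after $B(z,\rho)$, then $d(z,z')>2\rho'\ge\rho+\rho'$, and the two balls are disjoint. So at most $1+Q$ balls are chosen. Including the anchor at $v$, the step costs at most $(2+Q)\varphi\le3Q\varphi$.

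The total cost is thus at most the final value of $3\sum_\varphi\varphi\,y_\varphi(V)$. A boosting step increases $\varphi\,y_\varphi(V)$ by at most $\varphi(2\eta+2\eta)=4r$. □

It remains to bound $S$. Call a boosting step *near* if $d(v,c)\le r/64$. The other boosting steps contribute at most $64\,\mathrm{OPT}_d$ to $S$. In a near step we have $c\in B$, and so $\varphi\le f_c$. In the next two lemmas we fix $c$ and φ, and consider only near steps with this facility and class.

**Lemma 2.4 (Large Steps).** *The sum of η over the near steps with $\eta>\varepsilon$ is at most $3\lceil\log(1/\varepsilon)\rceil$.*

*Proof.* Group the steps by the integer $k$ for which $2^{-k-1}<\eta\le2^{-k}$. There are at most $\lceil\log(1/\varepsilon)\rceil$ groups. Consider the last step of a group, with client $v$ and distance $r$. Each earlier client $u$ of the group has $d(u,v)\le2r/64+r/64<r/16$, so the weight it added at its own location lies in $B$. Since $y_\varphi(B)<2$ and the last step has $\eta\le1$, the group sums to less than 3. □

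**Lemma 2.5 (Small Steps).** *The expected sum of η over the near steps with $\eta\le\varepsilon$ is at most $\log(7/\varepsilon)$.*

*Proof.* The potential $\Phi=\log(\varepsilon+\min\{y_\varphi(c),6\})$ never decreases, and its total increase is at most $\log(7/\varepsilon)$. Condition on $\mathcal H^{t-1}$ and $v_t$. These determine whether time $t$ has a step of the stated kind. They also determine η and the value $y=y_\varphi(c)$ before the step.

Since $c\in B$, we have $y<2$, so the new weight of $c$ is below 6. It is also at least $y+\eta(y+X)$, where $X$ indicates that $s_t=c$. Therefore

$$\Delta\Phi\ge\log(1+x),\qquad\text{where } x=\eta\cdot\frac{y+X}{y+\varepsilon}.$$

As $\eta\le\varepsilon$, we have $x\le1$, and so $\log(1+x)\ge x$. By ε-accuracy, $\mathbb E[x]\ge\eta$. Summing over $t$ proves the lemma. □

*Proof of Theorem 2.1.* In a boosting step $r=\eta\varphi$, and the classes $\varphi\le f_c$ sum to at most $2f_c$. Lemmas 2.4 and 2.5 give

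$$\mathbb E[S]\le64\,\mathrm{OPT}_d+2\big(3\lceil\log(1/\varepsilon)\rceil+\log(7/\varepsilon)\big)\,\mathrm{OPT}_f .$$

By Lemmas 2.2 and 2.3, the total cost is at most $13S+2\,\mathrm{OPT}_f+32\,\mathrm{OPT}_d$. □

**Remark.** The same algorithm is $O(\log n)$-competitive for arbitrary predictions. Indeed, Lemma 2.4 holds with $1/n$ in place of ε, and the values $\eta\le1/n$ sum to at most 1.

## 3 Steiner Tree

We are given a connected undirected graph with positive edge costs and a root $o$. Each request $v_t$ is a *terminal* vertex, which must be connected to $o$ by bought edges. Repeated requests for a vertex count as distinct terminals. Let $T^*$ be the optimal tree, and let $P^*(u)$ be its path from $u$ to $o$. The suggestion $s_t$ is a path from $v_t$ to $o$, and it is correct if it equals $P^*(v_t)$.

**Theorem 3.1.** *Every randomized algorithm for Steiner tree with ε-accurate predictions has competitive ratio at least $1/(4\varepsilon)$ in adversarial order, and $\Omega(\log(1/\varepsilon))$ in random order.*

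The proof is in Appendix B.2. The first bound presents the diamond-graph instance of Imase and Waxman [13] depth-first, starting from the root. Nearly every correct prediction then describes a part of $T^*$ that the algorithm has already paid for. In the rest of this section we show that the second bound is tight.

**Theorem 3.2.** *Given ε-accurate predictions,* **TREE-BOOST** *is $O(\log(1/\varepsilon))$-competitive for Steiner tree in random order.*

We scale the costs so that the least is 1, round them up to integers, and subdivide every edge into unit edges. An original edge is bought once all its pieces are. This loses a factor of at most 2, and the algorithm runs in time polynomial in $n$ and the size of the subdivided graph. From now on, $d$ is the distance in this graph, and $m\ge1$ is the number of edges of $T^*$ in it.

The bought edges always form a connected subgraph containing $o$. We denote its vertex set by $F$, or by $F_t$ at the end of time $t$, with $F_0=\{o\}$. Let $r_t=d(v_t,F_{t-1})$.

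### 3.1 The TREE-BOOST Algorithm

We again put a little weight on each suggestion and multiply the weights near each expensive request. Two new difficulties arise.

First, regions of high weight may be small and scattered, so we cannot afford to connect each one when it appears. We instead set aside a *voucher* for it, which pays for crossing the region once. If a terminal can get far using mostly such regions, the vouchers pay for its connection. Otherwise every route away from the terminal, including the optimal one, has many vertices of low weight, and we double those weights.

Second, weight on a suggested path has to be paid for, and the useful suggestions may come from terminals that are already connected. We fund these using what the terminal *would have cost* had it arrived earlier. In random order, these hypothetical costs have the same expectations as costs that were actually paid.

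**Weights and vouchers.** Each vertex $p$ has a *weight* $w(p)$, a *total deposit* $D(p)$, and a *pending deposit* $q(p)$, all initially zero. All radii are nonnegative integers. A *voucher* is a ball $B(z,\rho)$, and its *value* is $\rho+1$. Vouchers are never deleted.

The *load* of a ball $B(z,\rho)$ is the total weight of those of its vertices that lie in no voucher of radius at most ρ. The ball is *overloaded* if its load exceeds $\rho+1$. It is *remote* if $d(z,F)>2\rho$.

**Exposed vertices and detours.** Suppose terminal $v$ arrives, and let $r=d(v,F)$ and $R=\lfloor r/11\rfloor$. An existing voucher $B(z,\rho)$ *shades* a vertex $p\in B(v,R)$ if $\rho\le3R$ and $d(p,z)\le3\rho$. The unshaded vertices of $B(v,R)$ are *exposed*. An *escape path* is a simple path that starts at $v$ and ends at its first vertex at distance $R$ from $v$.

The *detour* of an escape path is the following walk from $v$ to the end of the path. At an exposed vertex, move to the next vertex of the path. At a shaded vertex, pick a voucher shading it, and walk by shortest paths first to the voucher's center and then to the last vertex of the path that it shades. Then move to the next vertex of the path, if there is one. We say that the picked vouchers are *redeemed*.

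**Deposits.** To *deposit $b$ on a path*, raise the smallest values of $D$ on the path to a common level, chosen so that the total increase is $b$. Each increase in $D(p)$ is also added to $q(p)$. With $\gamma=2^{-12}$, the *budget* at time $t$ is

$$b_t=\gamma\sum_{j=1}^t\frac{j}{t^2}\,d(v_t,F_{j-1}).$$

> **Algorithm 2: TREE-BOOST** (terminal $v=v_t$, suggestion $s_t$)
>
> 1. Compute $r$, $R$, and the exposed vertices. Buy a shortest path from $v$ to $F$.
> 2. Perform the first step below that applies.
>    - **Short step**, if $R=0$. Do nothing.
>    - **Redeeming step**, if some escape path has at most $R/2$ exposed vertices. Buy its detour.
>    - **Boosting step**, otherwise. For each exposed $p$, set $w(p)\leftarrow2(w(p)+q(p))$ and $q(p)\leftarrow0$. Then, while some remote ball is overloaded, choose one of least radius and make it a voucher.
> 3. Deposit $b_t$ on $s_t$.

A voucher has load zero, so the inner loop terminates. Weights change only in boosting steps, and $F$ only grows. Hence *no remote ball is overloaded between steps*.

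### 3.2 Competitive Ratio of the TREE-BOOST Algorithm

Let $S$ be the sum of $r_t$ over all boosting steps. We first bound the algorithm's cost in terms of $S$, and then use the predictions to bound $S$.

**Lemma 3.3 (Creating Vouchers).** *A boosting step that clears pending deposits totaling $Q$ creates vouchers of total value at most $r+2Q$.*

*Proof.* Let $U$ be the set of vertices of $B(v,3R)$ that, before the step, lie in no voucher of radius at most $3R$. This ball was remote before the step, so $w(U)\le3R+1$ at that time. After the update, $w(U)\le2(3R+1+Q)\le r+2Q$.

Let $B(z,\rho)$ be chosen in the inner loop. It was remote before the step and hence not overloaded, so it contains an exposed vertex $p$. Since $v$ is now in $F$, we have $2\rho<d(z,v)\le\rho+R$. Thus $\rho<R$ and $B(z,\rho)\subseteq B(v,3R)$.

We claim that every vertex $p'$ counted in the load of $B(z,\rho)$ belongs to $U$. By definition, $p'$ lies in no voucher of radius at most ρ. Suppose it lies in a voucher from an earlier step with radius $\rho'\in(\rho,3R]$. Then $p$ is within $2\rho+\rho'\le3\rho'$ of that voucher's center, so $p$ is shaded. This contradiction proves the claim.

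Loads only decrease during the loop, so the chosen radii are nondecreasing. A vertex counted in the load of one chosen ball is therefore counted in no later one. Each new voucher has value less than its load when chosen, so the values sum to at most $w(U)$. □

**Lemma 3.4 (Redeeming Vouchers).** *A redeeming step costs at most $264$ times the total value of the vouchers it redeems. No voucher is redeemed twice.*

*Proof.* Let Λ be the length of the detour and ν the total value redeemed. An exposed vertex contributes at most 1 to Λ, and a voucher of radius ρ contributes at most $6\rho+1$. So $R\le\Lambda\le R/2+6\nu$, which gives $\Lambda\le12\nu$. Since $r\le21R$, the step costs at most $r+\Lambda\le22\Lambda\le264\nu$.

By construction, a detour picks each voucher at most once. The center of a redeemed voucher is within $R+9R<r$ of $v$, so it is outside $F$ before the step. It is in $F$ afterwards. □

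**Lemma 3.5 (Total Cost).** *The expected cost of the algorithm is at most $20m+530\,\mathbb E[S]$.*

*Proof.* Let $C$ be $\sum_t r_t$ plus the total length of all detours. This bounds the algorithm's cost. A short step with $r>0$ costs at most 10 and adds a new vertex of $T^*$ to $F$. So Lemmas 3.3 and 3.4 give

$$C\le10m+S+264\Big(S+2\sum_t b_t\Big).$$

We bound the budgets by an exchangeability argument like the one used for backup costs in [9]. For $j\le t$, the terminals $v_t$ and $v_j$ have the same distribution given $\mathcal H^{j-1}$. Hence $\mathbb E[d(v_t,F_{j-1})]=\mathbb E[r_j]$. Since $\sum_{t\ge j}t^{-2}\le2/j$,

$$\mathbb E\sum_t b_t\le2\gamma\sum_j\mathbb E[r_j]\le2\gamma\,\mathbb E[C].$$

As $1056\gamma<1/2$, we get $\mathbb E[C]\le10m+265\,\mathbb E[S]+\mathbb E[C]/2$, and the lemma follows. □

To bound $S$, we define three parameters that are used only in the analysis:

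$$K=\lceil1/\varepsilon\rceil,\qquad\beta=\frac{\gamma}{2(K+1)^2},\qquad\theta=\varepsilon\beta=\Theta(\varepsilon^3).$$

Distances to $F$ never increase. Keeping only the first $j$ terms of $b_t$ therefore gives

$$b_t\ge\frac{\gamma j^2}{2t^2}\,d(v_t,F_{j-1})\ge\beta\,d(v_t,F_{j-1})\qquad\text{whenever } j\le t<(K+1)j.\tag{1}$$

The *deficit* of a vertex set is the sum of $\max\{0,\theta-D(p)\}$ over its vertices. Deficits never increase. Depositing $b$ on a path with deficit δ reduces that deficit by exactly $\min\{b,\delta\}$, because the smallest values are raised first.

Let $\delta_t(u)$ be the deficit of $P^*(u)$ just before time $t$. Terminal $u$ is *rich at time $t$* if $\beta\,d(u,F_{t-1})\ge\delta_t(u)$. Step $t$ is *rich* if $v_t$ is rich at time $t$, and *poor* otherwise.

**Lemma 3.6 (Poor Steps).** *The expected sum of $r_t$ over the poor steps is at most $m+1$.*

*Proof.* Both $r_t$ and whether step $t$ is poor are determined by $\mathcal H^{t-1}$ and $v_t$. If the step is poor and $s_t$ is correct, the deficit of $T^*$ falls by $\min\{b_t,\delta_t(v_t)\}$. By (1) with $j=t$, this is at least $\beta r_t$. So the expected decrease in a poor step is at least $\varepsilon\beta r_t=\theta r_t$. The initial deficit of $T^*$ is $\theta(m+1)$. □

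The rich steps need the following fact about random orders, proved in Appendix B.1. It extends the familiar fact that the first $1/\varepsilon$ entries of a random permutation set $O(\log(1/\varepsilon))$ records in expectation.

**Lemma 3.7 (Records).** *Fix a ranking of the terminals. For each $j$, let $A_j$ be a set determined by $\mathcal H^{j-1}$, whose members all rank strictly ahead of $v_1,\dots,v_{j-1}$. Call time $t$ an* opportunity *if $v_t\in A_j$ for some $j$ with $j\le t<(K+1)j$. Let τ be the first opportunity with a correct suggestion, or $n$ if there is none. Then the expected number of times $t\le\tau$ with $v_t\in A_t$ is $O(\log(1/\varepsilon))$.*

Say that step $t$ *charges* a vertex $p$ if it is a rich boosting step, $p\in P^*(v_t)$, and $p$ is exposed.

**Lemma 3.8 (Rich Steps).** *Each vertex $p$ of $T^*$ is charged $O(\log(1/\varepsilon))$ times in expectation.*

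*Proof.* Rank the terminals by increasing distance from $p$, breaking ties arbitrarily. Let $A_j$ be the set of terminals $u$ such that

$$u\text{ is rich at time }j,\qquad p\in P^*(u),\qquad d(u,p)<\tfrac12\,d(u,F_{j-1}).$$

For $u\in A_j$ and $i<j$, we have $d(v_i,p)\ge d(u,F_{j-1})-d(u,p)>d(u,p)$. So Lemma 3.7 applies. If step $t$ charges $p$, then $d(v_t,p)\le R<r_t/2$, and hence $v_t\in A_t$. The expected number of charges up to time τ is therefore $O(\log(1/\varepsilon))$.

If $\tau=n$, there are no later charges. Otherwise $s_\tau$ is correct, and $v_\tau\in A_j$ for some $j$ with $j\le\tau<(K+1)j$. By (1),

$$b_\tau\ge\beta\,d(v_\tau,F_{j-1})\ge\delta_j(v_\tau)\ge\delta_\tau(v_\tau).$$

So the deposit at time τ removes the whole deficit of $P^*(v_\tau)$. From then on, $w(p)+q(p)\ge D(p)\ge\theta$, and after $k\geq1$ further charges we have $w(p)\ge2^k\theta$.

On the other hand, at the start of a step that charges $p$, the vertex $p$ is outside $F$ and lies in no voucher of radius 0. The ball $B(p,0)$ is then remote with load $w(p)$, so $w(p)\le1$. Thus there are at most $1+\log(1/\theta)=O(\log(1/\varepsilon))$ charges after time τ. □

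*Proof of Theorem 3.2.* Consider a rich boosting step. Since $d(v_t,o)\ge r_t>R$, some prefix of $P^*(v_t)$ is an escape path. This prefix has more than $R/2\ge r_t/42$ exposed vertices, and the step charges all of them. By Lemmas 3.6 and 3.8,

$$\mathbb E[S]\le(m+1)+42(m+1)\cdot O(\log(1/\varepsilon)).$$

Lemma 3.5 now bounds the expected cost by $O(m\log(1/\varepsilon))$. □

## 4 Conclusions

We determined, up to constant factors, the optimal competitive ratios with ε-accurate predictions for metric facility location and Steiner tree. The first is logarithmic in $1/\varepsilon$. The second is linear in adversarial order and logarithmic in random order. Does Steiner forest also admit a logarithmic ratio in random order? Our argument uses the fact that all earlier terminals lie in one component, so it does not extend directly. It would also be useful to implement **TREE-BOOST** without subdividing edges, since our version takes pseudo-polynomial time.

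---

**Organization.** Appendix A proves the facility location lower bound. Appendix B proves Lemma 3.7 and Theorem 3.1. Appendix C treats set cover in random order. Each lower bound gives a distribution over instances, so by averaging it suffices to consider deterministic algorithms.

## A Lower Bound for Facility Location

**Theorem A.1.** *Every randomized algorithm for metric facility location with ε-accurate predictions has competitive ratio $\Omega(\log(1/\varepsilon))$, even with unit opening costs.*

*Proof.* We use the tree construction of Fotakis [8]. Let $L=\lfloor\log(1/\varepsilon)\rfloor-1$, and assume $L\ge2$. Take a complete binary tree of depth $L$ whose edges between depths $j-1$ and $j$ have length $L^{-j}$. It has at most $1/\varepsilon$ vertices. So suggesting an independent uniformly random vertex at each step is ε-accurate, and reveals nothing about the input.

Let $x_0,\dots,x_L$ be a uniformly random root-to-leaf path. In phase $j=1,\dots,L$, present $L^j$ clients at $x_j$. Opening only $x_L$ costs at most $1+\sum_jL^j\cdot2L^{-j-1}=3$.

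Let $T_j$ be the subtree rooted at $x_j$, and let $T_{L+1}=\emptyset$. If $T_j$ has no open facility at the end of phase $j$, the connection cost of that phase is at least 1. Otherwise, fix an open facility in $T_j$. With conditional probability at least $1/2$, it lies in $T_j\setminus T_{j+1}$. These sets are disjoint, so the expected cost is at least $L/2$. □

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 3.7

Let $a_j=|A_j|/n$ and $X=\mathbb E\sum_{j\le\tau}a_j$. The event $j\le\tau$ is determined by $\mathcal H^{j-1}$. For $j\le n/2+1$, we have $\Pr[v_j\in A_j\mid\mathcal H^{j-1}]\le2a_j$. For larger $j$, the event $v_j\in A_j$ requires $v_j$ to rank first among $v_1,\dots,v_j$, which has probability $1/j<2/n$. So the expectation in the lemma is at most $2X+1$. We show that $X\le6M$, where $M=4+4\ln(1+K)$.

**Counting opportunities.** Let $h_t=\max\{a_j:j\le t<(K+1)j\}$. Let $N_t$ be the number of opportunities up to time $t$. Each opportunity has a correct suggestion with conditional probability at least ε, and at most one opportunity up to time τ has one. Hence $\mathbb E[N_\tau]\le1/\varepsilon\le K$.

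Consider a set $A_j$ attaining the maximum in $h_t$. Any member of it that arrived before time $t$ did so at a time in $[j,t)$, and that time was an opportunity. So at least $nh_t-N_{t-1}$ members remain, and

$$\Pr[t\text{ is an opportunity}\mid\mathcal H^{t-1}]\ge h_t-N_{t-1}/n .$$

Summing over $t\le\tau$, and using $\sum_{t\le\tau}N_{t-1}/n\le N_\tau$, gives

$$\mathbb E\sum_{t\le\tau}h_t\le2\,\mathbb E[N_\tau]\le2K.\tag{2}$$

**Windows.** Let $g_j$ be the number of terminals ranking strictly ahead of all of $v_1,\dots,v_{j-1}$, and let $\mu_j=1/j+g_j/n$. Then $a_j\le\mu_j\le2$, and $\mu_j$ is nonincreasing in $j$. Define

$$\ell_j=\lceil K/\mu_j\rceil\le Kj,\qquad W_j=\{j,\dots,j+\ell_j-1\}\cap\{1,\dots,n\}.$$

Every $t\in W_j$ satisfies $j\le t<(K+1)j$, and so $h_t\ge a_j$.

Condition on $\mathcal H^{j-1}$, and let $t=j+i-1\in W_j$. A terminal counted by $g_t$ ranks ahead of the $i-1$ terminals $v_j,\dots,v_{t-1}$. These form a uniformly random subset of the terminals remaining at time $j$, so the expectation of $g_t$ is at most $n/i$. Since also $1/t\le1/i$, the expectation of $\mu_t$ is at most $\min\{\mu_j,2/i\}$. Using $\mu_j\ell_j\le K+2$, we get

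$$\mathbb E\Big[\sum_{t\in W_j}\mu_t\;\Big|\;\mathcal H^{j-1}\Big]\le\int_0^{\ell_j}\min\{\mu_j,2/x\}\,dx\le2+2\ln(1+K/2)\le M/2 .$$

Call $j$ *calm* if $\sum_{t\in W_j}\mu_t\le M$. By Markov's inequality, $j$ is calm with probability at least $1/2$ given $\mathcal H^{j-1}$. Therefore

$$X\le2\,\mathbb E\sum_{j\le\tau,\ j\text{ calm}}a_j.\tag{3}$$

Moreover, in every outcome and for every $t$,

$$\sum_{j\text{ calm}:\ t\in W_j}\mu_j\le M.\tag{4}$$

Indeed, if $j_0$ is the least index in this sum, then all its indices lie between $j_0$ and $t$, and hence in $W_{j_0}$.

**Combining the bounds.** Split the calm indices $j\le\tau$ according to whether $\tau\in W_j$. By (4), those with $\tau\in W_j$ satisfy $\sum a_j\le M$. For each of the others, $W_j$ has exactly $\ell_j$ elements, all smaller than τ, and so

$$a_j\le\frac1{\ell_j}\sum_{t\in W_j}h_t\le\frac{\mu_j}{K}\sum_{t\in W_j}h_t .$$

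Exchanging the order of summation and applying (4), these indices contribute at most $(M/K)\sum_{t\le\tau}h_t$. By (2) and (3), $X\le2(M+2M)=6M$. □

### B.2 Lower Bounds for Steiner Tree

**The instance.** A diamond of depth 0 is a single edge between two *poles*. A diamond of depth $k+1$ consists of two *sides* in parallel between its poles. Each side consists of two diamonds of depth $k$ in series, joined at a *middle vertex*. Let $G$ be the diamond of depth $L$ with poles $o$ and $z$ and edge lengths $2^{-L}$.

For each dyadic interval $I\subseteq[0,1]$ of length $2^{-j}$ with $j<L$, draw an independent fair bit $\xi_I$. We call $j$ the *level* of $I$. Set $G_{[0,1]}=G$. Recursively, $\xi_I$ selects a side of $G_I$, whose middle vertex we call $x_I$. The two diamonds of this side are assigned to the two halves of $I$, with the one nearer to $o$ assigned to the left half.

This defines a shortest path $P$ from $o$ to $z$, of length 1. The terminals are $z$ and all the vertices $x_I$. Together with $o$, these are exactly the vertices of $P$. Since $P$ is an induced path, it is the unique optimal tree.

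At each step, toss an independent coin that shows heads with probability ε. On heads, the suggestion is correct. On tails, it is a fixed path that depends only on the requested vertex. The algorithm may see the coin.

Given any algorithm, we maintain a tree $F$ inside its bought edges. We attach each new terminal by a bought path, stopped at its first vertex in $F$. Every leaf of $F$ is a terminal or the root, and the algorithm pays at least $\sum_t d(v_t,F_{t-1})$.

**Lemma B.1.** *Let $I$ have level $j$. Fix the coins, the arrival order of the terminals (identified by their intervals), and all bits other than $\xi_I$. Suppose $x_I$ is requested before every $x_J$ with $J\subsetneq I$, and the history before its first request does not depend on $\xi_I$. Then at that request, $\mathbb E[d(x_I,F)]\ge2^{-j-2}$.*

*Proof.* No non-pole vertex of $G_I$ is the root or an earlier terminal, so none is a leaf of $F$. Hence, if $F$ contains a non-pole vertex of a side, it contains a path between the two poles through that side. Since $F$ is acyclic, this happens for at most one side. With probability at least $1/2$, the bit $\xi_I$ selects a side with no non-pole vertex in $F$. In that case $d(x_I,F)\ge2^{-j-1}$. □

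*Proof of Theorem 3.1.* For adversarial order, request $z$ and then process $[0,1]$. To process $I$, request $x_I$, then process the left half of $I$, and then the right half, stopping at level $L$.

Let $I$ have level $j$. The requests before $x_I$ are $z$, the $j$ vertices $x_J$ with $J\supsetneq I$, and vertices $x_J$ with $J$ to the left of $I$. None of these vertices depends on $\xi_I$. For $J$ to the left of $I$, the path $P^*(x_J)$ does not depend on $\xi_I$ either. So Lemma B.1 applies whenever the coins of the other $j+1$ requests show tails. The request for $z$ costs 1, so the expected cost is at least

$$1+\sum_{j=0}^{L-1}2^j\,(1-\varepsilon)^{j+1}\,2^{-j-2}.$$

As $L\to\infty$, this tends to $\frac34+\frac1{4\varepsilon}$, which proves the first bound.

For random order, we use the standard device of repeating requests [11]. Take one copy of $z$, and $4^{L-1-j}$ copies of $x_I$ for each $I$ of level $j$. There are at most $4^L$ requests. Choose the largest $L$ with $4^L\le1/(2\varepsilon)$, so that all coins show tails with probability at least $1/2$.

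The copies of $x_I$ outnumber the copies of all $x_J$ with $J\subsetneq I$ combined. So with probability at least $1/2$, independently of the coins, $x_I$ is requested before all those vertices. When both events occur, Lemma B.1 applies. The expected cost is therefore at least $\sum_{j<L}2^j\cdot\frac14\cdot2^{-j-2}=L/16=\Omega(\log(1/\varepsilon))$. □

## C Lower Bound for Set Cover in Random Order

**Theorem C.1.** *Every randomized algorithm for set cover with ε-accurate predictions has competitive ratio $\Omega(1/\varepsilon)$, even in random order.*

*Proof.* Let $k=\lfloor1/(2\varepsilon)\rfloor$. Take all $k$-subsets of a universe of size $2k^2+k$, each with unit cost. Request the elements of a uniformly random $k$-subset in random order, so the optimum is 1. Each suggestion is this subset if an independent ε-biased coin shows heads. Otherwise it is a fixed set that contains the requested element and depends only on that element.

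We may assume that the algorithm buys one set when an uncovered element arrives and nothing otherwise, since purchases can be postponed. With probability at least $1/2$, all coins show tails. Conditioned on this, each request is uniform among at least $2k^2$ elements, of which at most $k^2$ are covered. So the expected cost is at least $k/4$. □
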